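\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bt}{{\bm\theta}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Exact efficiency of rank-based tests for high dimensional\\ regression coefficients at fixed signal strength}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study global tests of regression coefficients when the signal-to-noise ratio is fixed and the dimension is arbitrary. Pitman efficiency does not apply in this regime. For Gaussian covariates we find the quantity that replaces it. The sample size needed under one error distribution to match the power of any test under another is determined by a ratio of integrated smoothed Fisher informations. This ratio is valid for every set of alternatives, whether sparse, dense or structured. It cannot be improved, and the worst case is one large coefficient on a dense background. The matching test is a rank test with guaranteed finite-sample level. As a consequence, for any given set of alternatives, one rank-based test attains the detection boundary of an oracle who knows the error distribution. It does so with the sharp constant, and without smoothness or finite variance of the errors. The Hodges--Lehmann and Chernoff--Savage bounds also extend to every signal strength and dimension.

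{\it Keywords}: Asymptotic relative efficiency; Detection boundary; High dimensional data; Rank-based test; Smoothed Fisher information.
\end{abstract}

\section{Introduction}

In genetic association and gene expression studies, the covariates may jointly explain a sizeable share of the variation in a response and still be hard to detect, because they are so numerous. The basic inferential problem is to test $H_0:\bm\beta=\bm 0$ in a linear model. The analyst usually knows neither the pattern of the coefficients nor the distribution of the errors.

Sum-type tests (Goeman et al., 2006; Zhong and Chen, 2011) are aimed at dense coefficients and max-type tests at sparse ones. Feng et al.\ (2024) combined the two. To protect against heavy tails, Feng et al.\ (2013) and Xu and Zhou (2021) built sum-type and max-type tests from Wilcoxon scores. Zhao and Yuan (2026) showed that these rank statistics are asymptotically independent under $H_0$ and merged their $p$-values. Their evidence on power comes from simulations, in the first of which $\|\bm\beta\|^2=0.8$ and the errors have unit variance. This leaves two questions. At such a signal strength, how does the best possible power depend on the error distribution? And how much of that power can a rank test attain?

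In fixed dimension the answers are classical. Against local alternatives, the Wilcoxon test has efficiency at least $0.864$ relative to least squares (Hodges and Lehmann, 1956), normal scores have efficiency at least one (Chernoff and Savage, 1958), and suitable scores attain the Fisher information bound (H\'ajek, 1962). H\'ajek (1974) proved that ranks are also efficient in Bahadur's sense against a fixed simple alternative. These results do not cover a large composite alternative whose members all lie at Kullback--Leibler divergence of order $n$ from the null.

In high dimensions, sharp results are available for particular alternatives. Ingster et al.\ (2010) and Arias-Castro et al.\ (2011) found detection boundaries for weak sparse signals and normal errors. Reeves et al.\ (2019) found the threshold for sparse binary coefficients, normal errors and a large signal-to-noise ratio. For general noise, Barbier et al.\ (2019) and Luneau et al.\ (2020) computed limiting mutual informations for product priors. Kunisky (2024) showed that Fisher information governs a class of low-degree tests when the signal is dilute.

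This paper answers both questions for Gaussian covariates and all sets of alternatives at once. We define an efficiency $\cE$ between two error distributions by the one-dimensional formula \eqref{eq:eff}. We prove that any test using $n$ observations under one distribution is matched by a rank test using slightly more than $n/\cE$ observations under the other. We also prove that with fewer observations no test can do this in general. The proof rests on a dichotomy. The power of any test is bounded by that of a test in a Gaussian shift experiment, except on a set of directions that can be detected with exponentially small level. A linear rank statistic handles the first part, and a rank-based scan handles the second.

Section~\ref{sec:main} describes the tests and states the main theorems. Section~\ref{sec:normal} gives the comparison with normal errors, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

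\section{Rank-based Tests and Their Efficiency}\label{sec:main}

Consider independent observations from
\[
Y_i=\bm X_i^\top\bm\beta+\varepsilon_i,
\]
where $\bm X_i\in\R^p$ has mean zero and covariance $\bm\Sigma$, and $\varepsilon_i\sim F$ is independent of $\bm X_i$. Write $\bm Z_i=\bm\Sigma^{-1/2}\bm X_i$ and $\bm\Sigma^{1/2}\bm\beta=\tau\bt$, where $\tau>0$ is the signal strength and $\bt$ is a unit vector. We call $M=(F,\tau)$ a \emph{model}. Models are fixed as $n\to\infty$, while $p$, $\bm\Sigma$ and $\bt$ may depend on $n$ in any way. We use the following conditions.

\begin{itemize}
\item[(C1)] $\bm X_i\sim N(\bm 0,\bm\Sigma)$, where $\bm\Sigma$ is known and positive definite.
\item[(C2)] $F$ has a density $f$ with $\int f^{1+\kappa_0}<\infty$ and $\int|y|^{\kappa_0}f(y)\,dy<\infty$ for some $\kappa_0>0$.
\end{itemize}

Condition (C1) is assumed in all statements about power. It is not needed for the level of our tests. Condition (C2) holds for the normal, $t$, Cauchy, log-normal, normal mixture, exponential and uniform distributions. In Theorem~\ref{th1} it is imposed only on the model of the competing test.

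Under $M$, the response has a smooth positive density $g$ and a distribution function $G$ that do not depend on $\bt$. Let $\E_{M,\bt}$ denote expectation under the alternative. Let $\E_{M,0}$ denote expectation under $H_0$ with error density $g$. A competing test $\psi$ may use full knowledge of $M$, and we require only that $\E_{M,0}\psi\le\alpha$. This holds for every test that is valid under an unknown error distribution. When $F$ is normal, it holds for every test that is valid under normal errors of unknown variance. Without this requirement the responses alone would reveal the signal.

Let $I_F(t)\le 1/t$ be the Fisher information for location of $F*N(0,t)$. This is the smoothed Fisher information of Gupta et al.\ (2022). It is continuous and nonincreasing in $t>0$. Define
\begin{equation}\label{eq:eff}
\Psi_M(q)=\frac12\int_{(1-q)\tau^2}^{\tau^2}I_F(t)\,dt,\qquad
\cE(M,M_0)=\inf_{0<q<1}\frac{\Psi_M(q)}{\Psi_{M_0}(q)} .
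\end{equation}
As shown in the Appendix, $\Psi_M(q)$ is the mutual information between $Y_i$ and a linear combination of the covariates that has squared correlation $q$ with $\bm X_i^\top\bm\beta$. Up to an additive constant, it is the channel term in the formula of Barbier et al.\ (2019). With $\lambda_M=\tau^2I_F(\tau^2)\in(0,1]$,
\begin{equation}\label{eq:lambda}
\Psi_M(q)\ge\lambda_Mq/2,\qquad \lim_{q\to0}\Psi_M(q)/q=\lambda_M/2,\qquad \cE(M,M_0)\le\lambda_M/\lambda_{M_0}.
\end{equation}

We now describe the tests. Let $R_1,\ldots,R_N$ be the ranks of $N$ responses, with ties broken at random. For a nonzero score function $a\in L^2(0,1)$ with $\int a=0$, define the linear rank statistic
\[
\bm T_L=\frac1{\|\bm e\|}\sum_{i=1}^Ne_i\bm Z_i,\qquad e_i=N\int_{(R_i-1)/N}^{R_i/N}a(u)\,du .
\]
For Wilcoxon scores, $a(u)=u-1/2$, this is the standardized form of the vector behind the three statistics of Zhao and Yuan (2026). We use Wilcoxon scores whenever $\bm e=\bm0$. The efficacy of $a$ is
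\[
\gamma_a(M)=\frac{\tau}{\|a\|_2}\int_0^1a\varphi_g,\qquad \varphi_g=-(g'/g)\circ G^{-1}.
\]
Its largest value is $\sqrt{\lambda_M}$, attained at $a=\varphi_g$.

The best scores can be estimated. Set aside $N_0=\lceil\sqrt N\rceil$ observations, and let $N$ now count the rest. Let $\hat G$ be the empirical distribution function of the responses set aside. Put $\hat g(y)=N_0^{1/4}\{\hat G(y+N_0^{-1/4})-\hat G(y)\}$ and $J_0=\lceil N_0^{1/8}\rceil$. Let $\hat g_j=\hat g(\hat G^{-1}(j/J_0))$ for $0<j<J_0$, and $\hat g_0=\hat g_{J_0}=0$. The \emph{estimated scores} are given by $\hat a(u)=J_0(\hat g_{j-1}-\hat g_j)$ when $\lceil J_0u\rceil=j$.

The second component is a scan. For $J\ge2$, let $\mathcal C_J$ be the set of functions $d:\R\times\{1,\ldots,J\}\to[1/J,J]$ with $\int d(z,j)\,\Phi(dz)=1$ and $J^{-1}\sum_jd(z,j)=1$, where $\Phi$ is the standard normal law. Fix a sequence $d_l\in\mathcal C_{J_l}$ that contains an $L^1$-dense subset of every $\mathcal C_J$. For finitely supported priors $\pi_l$ on the unit sphere, define
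\[
T_S=\sum_{l\ge1}2^{-l}T_{S,l},\qquad
T_{S,l}=\sum_\bt\pi_l(\bt)\prod_{i=1}^Nd_l\big(\bt^\top\bm Z_i,\lceil J_lR_i/N\rceil\big).
\]
Given a convex set $\cA\subset\R^p$, call a rank vector \emph{extreme} if
\begin{equation}\label{eq:test}
\bm T_L\notin\cA\quad\text{or}\quad T_S\ge N .
\end{equation}
Our test $\phi$ rejects when the observed rank vector is extreme and, for the observed covariates, at most $\alpha N!$ rank vectors are extreme. Under $H_0$ the ranks are uniformly distributed given the covariates and the scores. Hence $\phi$ has level $\alpha$ for every sample size, design matrix and error distribution.

\begin{theorem}\label{th1}
Assume (C1), and let $M_0$ satisfy (C2). Fix $\alpha,\delta\in(0,1)$ and let $N/n\to r\in(0,\infty)$. Let $p=p_n$ be arbitrary, and let $\psi_n$ be any tests based on $n$ observations with $\E_{M_0,0}\psi_n\le\alpha$. Then $\cA$ and $(\pi_l)$ can be chosen so that the test $\phi_n$, based on $N$ observations and the estimated scores, satisfies
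\begin{equation}\label{eq:dom}
\liminf_{n\to\infty}\ \inf_{\bt:\ \E_{M_0,\bt}\psi_n\ge\alpha}\big\{\E_{M,\bt}\phi_n-\E_{M_0,\bt}\psi_n\big\}\ge-\delta
\end{equation}
for every model $M$ with $r\,\cE(M,M_0)>1+\delta$. With a fixed score function $a$, \eqref{eq:dom} holds for every such $M$ that also satisfies $\gamma_a(M)>\{(1+\delta)\lambda_{M_0}/r\}^{1/2}$.
\end{theorem}

The test $\phi_n$ does not depend on $M$, and the error distribution of $M$ is unrestricted. The comparison covers the whole power function of $\psi_n$, apart from directions in which its power is below the level.

The next theorem shows that $\cE$ is the exact constant. Sets $\Theta_n$ of unit vectors are called \emph{detectable under $M$} if some tests based on $n$ observations satisfy $\E_{M,0}\psi_n\to0$ and $\inf_{\bt\in\Theta_n}\E_{M,\bt}\psi_n\to1$.

\begin{theorem}\label{th2}
Assume (C1), and let $N/n\to r\in(0,\infty)$ with $r\,\cE(M,M_0)<1$. There are dimensions $p_n$ and sets $\Theta_n$ that are detectable under $M_0$, while all tests $\phi_n$ based on $N$ observations with $\E_{M,0}\phi_n\le\alpha$ satisfy
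\[
\limsup_{n\to\infty}\inf_{\bt\in\Theta_n}\E_{M,\bt}\phi_n\le\alpha .
\]
\end{theorem}

In the sets used to prove Theorem~\ref{th2}, one unknown coordinate carries a fraction $q$ of the signal and the remainder is spread over very many coordinates. Thus a simple blend of the sparse and dense alternatives that motivate maxsum tests is the worst case among all testing problems.

Since $\cE(M,M)=1$, Theorem~\ref{th1} shows that ranks are fully efficient at every signal strength. Knowledge of the model is not needed either.

\begin{theorem}\label{th3}
Assume (C1). Fix $\alpha,\delta\in(0,1)$ and any sets $\Theta_n$. There is one sequence of rank-based tests, using $\lceil(1+\delta)n\rceil$ observations, with the following properties. It has level $\alpha$ for every design and error distribution. Its power tends to one uniformly on $\Theta_n$ under every model $M$ that satisfies (C2) and under which $\Theta_n$ is detectable.
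\end{theorem}

The sets $\Theta_n$ may be unions over sparsity levels or coefficient patterns. Theorem~\ref{th3} therefore gives robustness and adaptivity together, at no first-order cost in sample size.

\section{Comparison with Normal Errors}\label{sec:normal}

If two models share the same $\tau$ and their error densities $f$ and $f_0$ have finite Fisher information, then $\cE(M,M_0)\to I(f)/I(f_0)$ as $\tau\to0$. This is the Pitman efficiency. When the reference errors are normal, $\cE$ has a closed form for every $\tau$.

\begin{corollary}\label{cor}
Let $M_0=(N(0,\sigma^2),\tau)$ and $M=(F,\tau)$, where $F$ has variance $\sigma^2$.
\begin{itemize}
\item[(i)] We have
\[
\cE(M,M_0)=(\sigma^2+\tau^2)I_F(\tau^2)\ge1,\qquad
\frac1{\cE(M_0,M)}=\frac{2\Psi_M(1)}{\log(1+\tau^2/\sigma^2)} .
\]
The inequality is strict unless $F$ is normal.
\item[(ii)] Conclusion \eqref{eq:dom} holds for all such $F$ with normal scores $a=\Phi^{-1}$ if $r>1+\delta$. It holds with Wilcoxon scores if $0.864\,r>1+\delta$.
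\end{itemize}
\end{corollary}

Hence any detection guarantee proved for normal errors with unknown variance, at a fixed signal strength, carries over to every error distribution with the same variance. For non-normal errors it holds with fewer observations. The two expressions in (i) are the smallest and largest factors of saving over all testing problems.

\section{Conclusion}\label{sec:concl}

At a fixed signal strength, the error distribution affects global testing only through the function $\Psi_M$. The ratio $\cE$ converts sample sizes between error distributions, and rank tests attain it.

Three limitations remain. The power results use Gaussian covariates with known covariance. Each model has a fixed signal strength, and we do not claim uniformity as $\tau\to0$ or $\tau\to\infty$. Finally, $\cA$ and $(\pi_l)$ come from minimax arguments, so the theorems establish what rank tests can achieve without giving a fast algorithm.

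\section{Appendix}

The proofs adapt several known devices. Poisson interpolation goes back to Franz and Leone (2003). Tracking the information in one further observation follows Reeves and Pfister (2019). A small Gaussian side observation is used to control posterior fluctuations, as in Barbier et al.\ (2019) and Eldan (2020). The Hermite expansion of the likelihood ratio is as in Damian et al.\ (2024). Inequality \eqref{eq:neg} plays the role of the positivity principle for overlaps (Talagrand, 2011).

\subsection{Preliminaries}

\paragraph{The function $\Psi_M$.}
Let $V,W$ be independent standard normal variables, $Z=\sqrt qV+\sqrt{1-q}\,W$ and $Y=\tau Z+\varepsilon$. Then $V$ is a Gaussian observation of $Z$ with signal-to-noise ratio $q/(1-q)$, and $I(V;Y)=I(V;Z)-I(V;Z\mid Y)$. For an input of finite variance, the derivative of mutual information in the signal-to-noise ratio is half the minimum mean squared error (Guo et al., 2005). The derivative of $I(V;Y)$ in $q/(1-q)$ is therefore
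\[
\tfrac12\{\Var(Z\mid V)-\E\Var(Z\mid V,Y)\}=\tfrac12(1-q)^2\tau^2I_F\big((1-q)\tau^2\big).
\]
Here we used that $\E(W\mid sW+\varepsilon)$ is $-s$ times the logarithmic derivative of the density of $sW+\varepsilon$. Integrating gives $I(V;Y)=\Psi_M(q)$ for $q<1$. The case $q=1$ follows from data processing and lower semicontinuity.

\paragraph{Channels.}
A \emph{channel} is a function $c(z,y)\ge0$, together with a law $\nu$ for $y$, such that $\int c(z,y)\,\Phi(dz)=1$ for all $y$. Put $P_0=N(\bm0,\bm I_p)\otimes\nu$. For $\|\bm m\|\le1$ define
\[
c^{\bm m}(\bm z,y)=\E\,c\big(\bm m^\top\bm z+\sqrt{1-\|\bm m\|^2}\,W,y\big),\qquad
\Psi_c(\|\bm m\|^2)=\int c^{\bm m}\log c^{\bm m}\,dP_0 .
\]
A \emph{row} is a pair $(\bm Z,Y)$ with law $P_0$ under the null and density $c^\bt$ with respect to $P_0$ under $\bt$. Let $\mathsf H_j$ be the orthonormal Hermite polynomials and $\zeta_j(y)=\int\mathsf H_j(z)c(z,y)\,\Phi(dz)$. For any square-integrable $c$, Mehler's formula gives
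\begin{equation}\label{eq:mehler}
\int c^{\bm m}c^{\bm m'}dP_0=\sum_{j\ge0}\|\zeta_j\|_2^2\,(\bm m^\top\bm m')^j .
\end{equation}
By approximating $c$ in $L^1$ with bounded functions, we see that for every channel $\|c^\bt-c^{\bt'}\|_1\to0$ as $\|\bt-\bt'\|\to0$, uniformly in $p$.

\paragraph{Experiments.}
The experiment $(c,k,t)$ consists of $k$ independent rows and an independent $p$-dimensional Brownian motion $\bm B$ observed up to time $t$. Its drift is $\bt$ under $\bt$ and zero under the null. All priors below are finitely supported on the unit sphere. For a prior $\pi$, put
\[
L=\sum_\bt L_\bt,\qquad L_\bt=\pi(\bt)\,e^{\bt^\top\bm B_t-t/2}\prod_{i\le k}c^\bt(\bm Z_i,Y_i),\qquad \cK(\pi;c,k,t)=\E_\pi\log L .
\]
Thus $L$ is the likelihood ratio and $\cK$ is the Kullback--Leibler divergence of the mixture from the null. Angle brackets denote posterior averages. Let $\bm m$ and $\bm\Gamma$ be the posterior mean and covariance. Let $Q=\bt_1^\top\bt_2$ for two independent posterior draws, so that $\langle Q\rangle=\|\bm m\|^2$.

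One further row multiplies $L$ by $\bar c=\langle c^\bt\rangle$. It therefore increases $\cK$ by $\E_\pi\int\bar c\log\bar c\,dP_0$, which lies in $[0,\Psi_c(1)]$. By It\^o's formula, $dL=L\bm m^\top d\bm B$ and $d\bm m=\bm\Gamma(d\bm B-\bm m\,dt)$, where $\bm B-\int\bm m\,dt$ is a Brownian motion under the mixture. Hence
\begin{equation}\label{eq:filter}
\partial_t\cK=\tfrac12\E_\pi\|\bm m\|^2,\qquad\int_0^\infty\E_\pi\|\bm\Gamma\|_F^2\,dt\le1 .
\end{equation}
These facts remain true when the rows come from two channels. Finally, if $\pi=\sum_{j\le j_0}w_j\pi_j$ is a mixture of priors, then its likelihood ratio is at least $w_j$ times that of $\pi_j$. So in any experiment
\begin{equation}\label{eq:mix}
\cK(\pi)\ge\sum_jw_j\cK(\pi_j)-\log j_0 .
\end{equation}

\begin{lemma}\label{lem1}
Let $c$, $c'$ and $c_n$ be channels that are bounded in $L^{1+\kappa}$ for some $\kappa>0$, with $\|c_n-c\|_1\to0$. Suppose that $k,k',t\le Cn$ and
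\[
k\Psi_c(q)+tq/2\le k'\Psi_{c'}(q)+\varrho n\qquad(0\le q\le1).
\]
Then $\cK(\pi;c_n,k,t)\le\cK(\pi;c',k',0)+\varrho n+o(n)$, uniformly in $p,\pi,k,k',t$.
\end{lemma}

\begin{proof}
We first show that, uniformly over dimensions and posteriors,
\begin{equation}\label{eq:onerow}
\int\bar c_n\log\bar c_n\,dP_0-\Psi_c(\|\bm m\|^2)\to0\qquad\text{as }n\to\infty\text{ and }\|\bm\Gamma\|_F\to0 .
\end{equation}
Let $c_\circ$ be a bounded approximation of $c$. Let $\omega$ be its power series in \eqref{eq:mehler}, which is continuous on $[-1,1]$. Then
\[
\|\bar c_\circ-c_\circ^{\bm m}\|_2^2=\langle\omega(Q)\rangle-2\langle\omega(\bt^\top\bm m)\rangle+\omega(\|\bm m\|^2).
\]
Both $Q$ and $\bt^\top\bm m$ have posterior mean $\|\bm m\|^2$. Their variances are $\|\bm\Gamma\|_F^2+2\bm m^\top\bm\Gamma\bm m$ and $\bm m^\top\bm\Gamma\bm m$, so the right side tends to zero. Moreover,
\[
\|\bar c_n-c^{\bm m}\|_1\le\|c_n-c\|_1+2\|c-c_\circ\|_1+\|\bar c_\circ-c_\circ^{\bm m}\|_2 ,
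\]
and hence $\|\bar c_n-c^{\bm m}\|_1\to0$. By Jensen's inequality, $\bar c_n$ and $c^{\bm m}$ are bounded in $L^{1+\kappa}$. Entropy is uniformly $L^1$-continuous on such sets, which proves \eqref{eq:onerow}. The same statement holds with $c'$ in place of both $c_n$ and $c$.

For $x\in[0,1]$ and $u\in[0,\sqrt n]$, observe a Poisson$((1-x)k)$ number of rows from $c_n$, a Poisson$(xk')$ number of rows from $c'$, and $\bm B$ up to time $(1-x)t+u$. Let $H(x,u)$ be the resulting divergence. Then
\[
\partial_xH=\E_\pi\Big[k'\!\int\bar c'\log\bar c'\,dP_0-k\!\int\bar c_n\log\bar c_n\,dP_0-\frac t2\|\bm m\|^2\Big].
\]
By \eqref{eq:filter}, for each $x$ the average of $\E_\pi\|\bm\Gamma\|_F^2$ over $u$ is at most $n^{-1/2}$. The entropies are bounded. So \eqref{eq:onerow} and the hypothesis show that the average of $\partial_xH$ over $u$ is at least $-\varrho n-o(n)$. Now integrate over $x$. At $x=0$ and $x=1$, the Poisson fluctuations and the extra time $u$ change the divergence by $O(\sqrt n)$.
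\end{proof}

\subsection{A dichotomy for arbitrary tests}

Let $M_0=(F_0,\tau_0)$ satisfy (C2), and write $\lambda_0=\lambda_{M_0}$. Its channel is $c_0(z,y)=f_0(y-\tau_0z)/g_0(y)$ with $\nu(dy)=g_0(y)dy$, and $\Psi_{c_0}=\Psi_{M_0}$. For small $\kappa>0$, the Cauchy--Schwarz inequality gives
\[
\|c_0\|_{1+\kappa}^{1+\kappa}=\E\{f_0(\varepsilon)^\kappa g_0(Y)^{-\kappa}\}\le\Big(\int f_0^{1+2\kappa}\int g_0^{1-2\kappa}\Big)^{1/2}<\infty .
\]
The last integral is finite by H\"older's inequality, because $g_0$ has a moment of order $\kappa_0$. In particular, $\Psi_{M_0}$ is finite and continuous on $[0,1]$.

Define $c_n=(1-n^{-2})\min(c_0,n^{2/\kappa})+r_n(y)$, where $r_n(y)\in[n^{-2},1]$ makes $c_n$ a channel. For an integer $A$ and all large $n$,
\begin{equation}\label{eq:trunc}
\|c_n-c_0\|_1=O(n^{-2}),\qquad n^{-A}\le c_n\le n^A,\qquad c_n\le c_0+1 .
\end{equation}
For $j\ge1$, the Hermite coefficients of $c_n$ satisfy $|\zeta_j(y)|\le\E\{|\mathsf H_j(Z)|\mid Y=y\}$ under $M_0$. Jensen's inequality and dominated convergence give
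\begin{equation}\label{eq:herm}
\|\zeta_j\|_2\le1,\qquad\|\zeta_1\|_4^4\le3,\qquad\|\zeta_1\|_2^2\to\E\{\E(Z\mid Y)^2\}=\lambda_0 .
\end{equation}

Fix $\delta_1\in(0,1)$. Put $\eta=\delta_1/6$, $n_1=\lceil(1+\delta_1)n\rceil$ and $\mu=\{(1+\delta_1)\lambda_0n\}^{1/2}$. For a test $\chi$ on $\R^p$, let $\Pi_\chi(\bt)$ be its power under $N(\mu\bt,\bm I_p)$. Its level refers to $N(\bm0,\bm I_p)$. We use three definitions, in which $q_0\in(0,1/2]$ will be chosen in Lemma~\ref{lem3}.
\begin{itemize}
\item A pair $(k,t)$ is \emph{admissible} if $k+t/\lambda_0\le(1+5\eta)n$.
\item A finite set is \emph{$b$-separated} if $\cK(\pi;c_0,n_1,0)\ge bn$ for every prior $\pi$ on it.
\item A prior $\pi$ is \emph{diffuse} if $\E_\pi\langle1\{|Q|>q_0\}\rangle\le2n^{-A-2}$ in every admissible experiment $(c_n,k,t)$.
\end{itemize}
Below, ``$n$ large'' never depends on the dimension, the priors or the tests.

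\begin{lemma}\label{lem2}
Put $b_0=q_0^2\eta\lambda_0/14$. For $n$ large, every prior that is not diffuse gives mass at least $n^{-A-2}$ to some $b_0$-separated set.
\end{lemma}

\begin{proof}
Take an admissible $(k,t)$ at which diffuseness fails, and let $\hat\bt$ be a posterior draw in that experiment. Under the mixture, $\hat\bt^\top\bt$ has the law of $Q$. Hence the support points $\bt$ with
\[
P_\bt(|\hat\bt^\top\bt|>q_0)\ge n^{-A-2}
\]
form a set $\cL$ of mass at least $n^{-A-2}$. We show that $\cL$ is $b_0$-separated.

Observe $\bm B$ for a further time $t_1=\eta\lambda_0n$, and let $\mathcal D=\{|\hat\bt^\top(\bm B_{t+t_1}-\bm B_t)|>q_0t_1\}$. Its null probability is at most $2e^{-7b_0n}$, while $P_\bt(\mathcal D)\ge n^{-A-2}/2$ on $\cL$. Let $\pi'$ be any prior on $\cL$, with likelihood ratio $L$ in $(c_n,k,t+t_1)$. Suppose that $\E_{\pi'}\log L\le2b_0n$. Since $\E_{\pi'}(\log L)_-\le1$, Markov's inequality gives $\E_\bt\log L\le5b_0n$ on a set of $\pi'$-mass at least $1/2$.

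By \eqref{eq:trunc}, changing one row changes $\log L$ by at most $2A\log n$. Also, $\log L$ is a $1$-Lipschitz function of $\bm B_{t+t_1}$. The bounded differences inequality and Gaussian concentration show that, on the set just found, $P_\bt(\log L>6b_0n)$ is smaller than any power of $1/n$. Therefore
\[
n^{-A-2}/8\le P_{\pi'}(\mathcal D,\ \log L\le6b_0n)\le e^{6b_0n}\cdot2e^{-7b_0n},
\]
which is false for $n$ large. So $\cK(\pi';c_n,k,t+t_1)>2b_0n$. By \eqref{eq:lambda} and admissibility, $k\Psi_{c_0}(q)+(t+t_1)q/2\le n_1\Psi_{c_0}(q)$. Lemma~\ref{lem1} now gives $\cK(\pi';c_0,n_1,0)\ge b_0n$.
\end{proof}

\begin{lemma}\label{lem3}
There is $q_0$, depending only on $\delta_1$ and $\lambda_0$, such that the following holds for $n$ large. For every diffuse prior $\pi$ and every test $\psi$ based on $n$ observations with $\E_{M_0,0}\psi\le\alpha$, some level-$\alpha$ test $\chi$ satisfies
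\[
\sum_\bt\pi(\bt)\{\Pi_\chi(\bt)-\E_{M_0,\bt}\psi\}\ge-\delta_1/4 .
\]
\end{lemma}

\begin{proof}
In this proof, $C$ denotes constants depending only on $\delta_1$ and $\lambda_0$. By the Neyman--Pearson lemma, the largest average power at level $\alpha$ in an experiment with likelihood ratio $L$ is
\begin{equation}\label{eq:np}
\inf_{u>0}\{u\alpha+1-\E_0\min(L,u)\}.
\end{equation}
We compare $\E_0\min(L,u)$ across experiments, uniformly in $u$.

\emph{Step 1: smoothing.} Put $K=\lceil16/\delta_1\rceil$ and $h(x)=uh_1(x/u)$, where
\[
h_1(x)=\frac{x}{(1+x^K)^{1/K}}+\frac{\sqrt{1+x}-1}{K},\qquad
-h_1''(x)=\frac{(K+1)x^{K-1}}{(1+x^K)^{2+1/K}}+\frac1{4K(1+x)^{3/2}} .
\]
Then $|h(x)-\min(x,u)|\le x/K$, and $v=-h''$ satisfies
\[
xv(x)\le C,\qquad|xv'(x)|\le Cv(x),\qquad v(xy)\le Cv(x)\max(1,y^{-3/2}).
\]
Write $w=L^2v(L)\le CL$. Taylor's formula gives
\[
h(Lx)-h(L)-h'(L)L(x-1)=-wD_L(x),\qquad D_L(x)=\int_1^x(x-y)\frac{v(Ly)}{v(L)}\,dy .
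\]
The third bound on $v$ gives $D_L(x)\le C(x-1)^2$ for all $x\ge0$. The second gives $D_L(x)/(x-1)^2\to1/2$ as $x\to1$, uniformly in $L$ and $u$. Consider separately the cases in which $\max(|\xi|,|\Delta|)$ is below or above a small constant. We obtain, whenever $1+\xi+\Delta\ge0$,
\begin{equation}\label{eq:D}
D_L(1+\xi+\Delta)\le\tfrac12(1+\eta/4)\xi^2+C(\xi^4+\Delta^2).
\end{equation}

\emph{Step 2: the effect of one row.} Let $H(s,t)=\E_0h(L)$ in the experiment with a Poisson$(s)$ number of rows from $c_n$ and time $t$. For a fixed number of rows, $\E_0h(L)$ and its derivative in $t$ are bounded by $C$. We may therefore differentiate term by term:
\[
\partial_tH=-\tfrac12\E_0[w\|\bm m\|^2],\qquad\partial_sH=-\E_0\Big[w\int D_L(\bar c_n)\,dP_0\Big].
\]
Write $\bar c_n=1+\xi+\Delta$ with $\xi=\zeta_1(y)\bm m^\top\bm z$. By \eqref{eq:mehler} and \eqref{eq:herm},
\[
\int\xi^2dP_0=(\lambda_0+o(1))\|\bm m\|^2,\qquad\int\xi^4dP_0\le9\langle Q^2\rangle,\qquad\int\Delta^2dP_0=\Big\langle\sum_{j\ge2}\|\zeta_j\|_2^2Q^j\Big\rangle .
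\]
The last series is at most $2q_0|Q|$ when $|Q|\le q_0$, and it is always at most $\|c_n\|_2^2\le n^A$. So \eqref{eq:D} gives, for $n$ large,
\begin{equation}\label{eq:gain}
\int D_L(\bar c_n)\,dP_0\le\tfrac12(1+\eta/2)\lambda_0\|\bm m\|^2+Cq_0\langle|Q|\rangle+Cn^A\langle1\{|Q|>q_0\}\rangle .
\end{equation}

\emph{Step 3: negative values of $Q$.} By Jensen's inequality and $\log(1+x)\le\sqrt x$,
\[
t\langle Q_-\rangle\le\log(1+\langle e^{-tQ}\rangle)\le L^{-1}\Big(\sum_{\bt,\bt'}L_\bt L_{\bt'}e^{-t\bt^\top\bt'}\Big)^{1/2}.
\]
Given the rows, the double sum has null expectation $\{\E_0(L\mid\text{rows})\}^2$. Its square root therefore has null expectation at most one. Since $w\le CL$ and $\langle|Q|\rangle=\|\bm m\|^2+2\langle Q_-\rangle$,
\begin{equation}\label{eq:neg}
\E_0[w\langle|Q|\rangle]\le\E_0[w\|\bm m\|^2]+C/t .
\end{equation}

\emph{Step 4: interpolation.} Put $s_*=(1+\eta)n$ and $t(s)=\eta\lambda_0n+(1+\eta)\lambda_0(s_*-s)$ for $0\le s\le s_*$. The pair $(k,t(s))$ is admissible whenever $k\le s+\eta n$. A Poisson$(s)$ variable exceeds this bound with probability exponentially small in $n$. As $\pi$ is diffuse and $w\le CL$, we get $\E_0[w\langle1\{|Q|>q_0\}\rangle]\le Cn^{-A-2}$ along the path.

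If $q_0$ is small enough, \eqref{eq:gain} and \eqref{eq:neg} now yield
\[
\frac d{ds}H(s,t(s))=\partial_sH-(1+\eta)\lambda_0\,\partial_tH\ge-C(q_0/n+n^{-2}).
\]
Thus $H(0,t(0))\le H(s_*,t(s_*))+C(q_0+1/n)$. By \eqref{eq:np}, the best average power at $s=0$ is at least that at $s=s_*$ minus $2/K+C(q_0+1/n)$.

The experiment at $s=0$ is a Gaussian shift with $t(0)\le\mu^2$. The experiment at $s=s_*$ contains at least $n$ rows with probability $1-o(1)$. By \eqref{eq:trunc}, applying $\psi$ to these rows gives power at least $\E_{M_0,\bt}\psi-o(1)$. Choosing $q_0$ so that also $Cq_0\le\delta_1/16$ completes the proof.
\end{proof}

\begin{lemma}[Dichotomy]\label{lem4}
There is $b>0$, depending only on $\delta_1$ and $\lambda_0$, such that the following holds for $n$ large. Let $\Theta$ be a finite set of unit vectors, and let $\psi$ be a test based on $n$ observations with $\E_{M_0,0}\psi\le\alpha$. Then there are a $b$-separated set $\cL\subset\Theta$ and a convex set $\cA$ of standard Gaussian measure $1-\alpha$ such that
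\[
\E_{M_0,\bt}\psi\le P\{N(\mu\bt,\bm I_p)\notin\cA\}+\delta_1\qquad\text{for all }\bt\in\Theta\setminus\cL .
\]
\end{lemma}

\begin{proof}
Take a prior $\pi$ on $\Theta$. If it is not diffuse, remove the set given by Lemma~\ref{lem2}, renormalize and repeat. After at most $n^{A+3}$ rounds, the remainder is diffuse or has original mass at most $e^{-n}$. By \eqref{eq:mix}, the union $\cL'$ of the removed sets is $(b_0/2)$-separated. Applying Lemma~\ref{lem3} to the remainder, if it is diffuse, we find a level-$\alpha$ test $\chi$ with
\[
\sum_\bt\pi(\bt)\{\Pi_\chi(\bt)+1_{\cL'}(\bt)-\E_{M_0,\bt}\psi\}\ge-\delta_1/4 .
\]
Since $\Theta$ is finite, the minimax theorem gives a finite mixture of such pairs $(\chi_j,\cL_j)$, with weights $w_j$, for which
\[
\Pi_{\bar\chi}(\bt)+\sum_jw_j1_{\cL_j}(\bt)\ge\E_{M_0,\bt}\psi-\delta_1/2\quad(\bt\in\Theta),\qquad\bar\chi=\sum_jw_j\chi_j .
\]
Let $\cL=\{\bt\in\Theta:\sum_jw_j1_{\cL_j}(\bt)>\delta_1/2\}$. Every prior on $\cL$ gives mass more than $\delta_1/2$ to some $\cL_j$. By \eqref{eq:mix}, $\cL$ is $b$-separated with $b=\delta_1b_0/8$. Outside $\cL$ we have $\E_{M_0,\bt}\psi\le\Pi_{\bar\chi}(\bt)+\delta_1$.

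It remains to make the acceptance region convex, as in Birnbaum (1955). The power vectors on $\Theta$ of level-$\alpha$ tests form a compact convex set. So the game with payoff $\sum_\bt\pi(\bt)\{\Pi_\chi(\bt)-\Pi_{\bar\chi}(\bt)\}$ has a saddle point $(\chi^*,\pi^*)$. Its value is nonnegative, so $\Pi_{\chi^*}\ge\Pi_{\bar\chi}$ on $\Theta$. The test $\chi^*$ is most powerful against $\pi^*$. It therefore accepts on a sublevel set of the likelihood ratio, which is a positive, convex and nonconstant analytic function. Take this set as $\cA$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}

Let $\delta_1<\min(\delta,1-\alpha)$ be small. Its value, fixed in Step 2, depends only on $\delta,\alpha,r,\lambda_0$. Choose a finite net $\Theta$ of the unit sphere, and let $\bt'$ denote a net point nearest to $\bt$. Take the net so fine that $\mu\|\bt-\bt'\|\to0$ and $n\|c_0^\bt-c_0^{\bt'}\|_1\to0$ uniformly.

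Apply Lemma~\ref{lem4} to $(1-\delta_1)\psi_n$ at level $\alpha'=(1-\delta_1)\alpha$. This gives $\cA$, $\cL$ and $b$. View each $d_l$ as a channel with $\nu$ uniform, and let $\pi_l$ minimize $\cK(\pi;d_l,N,0)$ over priors on $\cL$. If $\cL$ is empty, choose $\pi_l$ arbitrarily. None of these choices involves $M$.

Now fix $M$ as in the theorem. All limits below are uniform in $\bt$.

\emph{Step 1: few rank vectors are extreme.} Condition on the observations set aside. Let $\hat\alpha_1$ and $\hat\alpha_2$ be the fractions of rank vectors that satisfy the first and second conditions in \eqref{eq:test}. They are functions of the covariates only. For each fixed rank vector, $\bm T_L\sim N(\bm0,\bm I_p)$ and $\E T_S=1$. Hence $\E\hat\alpha_1=\alpha'$ and $\E\hat\alpha_2\le1/N$.

For two rank vectors with scores $\bm e$ and $\bm e'$, the two values of $\bm T_L$ are jointly Gaussian with cross-covariance $\rho\bm I_p$, where $\rho=\bm e^\top\bm e'/\|\bm e\|^2$. By Mehler's formula, the indicators of $\bm T_L\notin\cA$ have covariance at most $|\rho|$. Since $\sum_ie_i=0$, the average of $\rho^2$ over pairs of rank vectors is $1/(N-1)$. So $\Var(\hat\alpha_1)\le(N-1)^{-1/2}$, and $\hat\alpha_1+\hat\alpha_2\le\alpha$ with probability tending to one. It remains to bound the probability that the observed ranks are extreme.

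\emph{Step 2: the case $\bt'\notin\cL$.} We have $\bm T_L=S\bt+\bm W^\perp$, where $S=\sum_ie_i\bt^\top\bm Z_i/\|\bm e\|$ is independent of $\bm W^\perp\sim N(\bm0,\bm I_p-\bt\bt^\top)$. The law of $S$ does not depend on $\bt$ or $p$. For $a$ continuous on $[0,1]$, the Glivenko--Cantelli theorem and the law of large numbers give
\[
S/\sqrt N\to\E\{\bt^\top\bm Z_1\,a(G(Y_1))\}/\|a\|_2=\gamma_a(M)\quad\text{in probability}.
\]
The map $a\mapsto\bm e/\sqrt N$ is a linear contraction from $L^2(0,1)$ to $\R^N$. So the limit extends to every $a\in L^2$, and to random scores that converge to $a$ in $L^2$.

The estimated scores converge to $\varphi_g$. Indeed, $g$ is Lipschitz, and $g\circ G^{-1}$ vanishes at $0$ and $1$ and has derivative $-\varphi_g\in L^2$. In particular, $g\circ G^{-1}$ is H\"older continuous of order $1/2$. From $\|\hat G-G\|_\infty=O_p(N_0^{-1/2})$ we get $\max_j|\hat g_j-g(G^{-1}(j/J_0))|=O_p(N_0^{-1/4})$. Thus $\hat a$ is uniformly within $O_p(N_0^{-1/8})$ of the averages of $\varphi_g$ over the $J_0$ intervals, and these converge to $\varphi_g$ in $L^2$.

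By \eqref{eq:lambda} for the estimated scores, and by assumption for fixed scores, $S/\mu$ converges in probability to a constant in $(1,\sqrt{r/\lambda_0}\,]$.

The function $\ell(s)=P(s\bt+\bm W^\perp\in\cA)$ is a marginal of a log-concave function, so it is log-concave by Pr\'ekopa's theorem. Put $\varpi=\E_{M_0,\bt}\psi_n\ge\alpha$. For standard normal $W$, Lemma~\ref{lem4} and the choice of the net give
\[
\E\ell(W)\ge1-\alpha,\qquad\E\ell(\mu+W)\le1-\varpi+2\delta_1+o(1).
\]
Since $\mu\to\infty$, for large $n$ there are $s_0,s_1$ with $|s_0|\le\sqrt\mu$ and $|s_1-\mu|\le\sqrt\mu$ such that $\ell(s_0)\ge1-\alpha-\delta_1$ and $\ell(s_1)\le1-\varpi+3\delta_1$. With probability tending to one, $S>s_1$ and log-concavity gives
\[
\ell(S)\le\ell(s_1)\Big\{\frac{\ell(s_1)}{\ell(s_0)}\Big\}^{(S-s_1)/(s_1-s_0)}
\le(1-\varpi+3\delta_1)\Big(\frac{1-\alpha+3\delta_1}{1-\alpha-\delta_1}\Big)^{\sqrt{r/\lambda_0}} .
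\]
Choose $\delta_1$ so that the right side is at most $1-\varpi+\delta$ for all $\varpi\in[\alpha,1]$. Then $P(\bm T_L\notin\cA)\ge\varpi-\delta-o(1)$.

\emph{Step 3: the case $\bt'\in\cL$.} Label observation $i$ by $\lceil JG(Y_i)\rceil$, and with probability $1/J$ replace the label by an independent uniform one. Under $M$ this defines a channel $c_*\in\mathcal C_J$.

As $J\to\infty$, the label divided by $J$ converges in probability to $G(Y_i)$. Lower semicontinuity of mutual information gives $\liminf_J\Psi_{c_*}(q)\ge\Psi_M(q)$ for each $q<1$. Each $\Psi_{c_*}$ is nondecreasing, $\Psi_{M_0}$ is continuous on $[0,1]$, and $r\Psi_M\ge(1+\delta)\Psi_{M_0}$. Using a finite grid of values of $q$, we can therefore fix $J$ such that
\[
(1+\delta_1)\Psi_{M_0}\le r\Psi_{c_*}+b/8\quad\text{on }[0,1],\qquad5r(\log J)/J<b/4 .
\]
By Lemma~\ref{lem1}, $\cK(\pi;c_*,N,0)\ge3bn/4$ for every prior $\pi$ on $\cL$ and all large $n$.

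Fix $l$ with $d_l\in\mathcal C_J$ and $\|d_l-c_*\|_1\le1/J$. For channels in $\mathcal C_J$, changing one row changes a log-likelihood ratio by at most $2\log J$. Rows from $d_l$ and $c_*$ can be coupled to have the same covariates, with labels that differ with probability at most $1/(2J)$. Also, $\cK(\pi_l;d_l,N,0)$ is at least the expectation, under the $d_l$-mixture, of the log-likelihood ratio of the $c_*$-mixture. Hence
\[
\cK(\pi_l;d_l,N,0)\ge3bn/4-N(\log J)/J .
\]
Let $L$ be the likelihood ratio of $\pi_l$ in $(d_l,N,0)$. Since $\pi_l$ is a minimizer, the derivative of $\cK$ in the direction of the point mass at $\bt'$ is nonnegative. This says that $\E_{\bt'}\log L\ge\cK(\pi_l;d_l,N,0)$, which is the projection inequality of Csisz\'ar (1975). By bounded differences, $\log L=\E_{\bt'}\log L+O_p(\sqrt N)$ under $(d_l,\bt')$.

The statistic $T_{S,l}$ is $L$ evaluated at the labels $\lceil JR_i/N\rceil$. These differ from $\lceil JG(Y_i)\rceil$ in $O_p(\sqrt N)$ places. We then pass, with the covariates fixed, to labels from $(c_*,\bt)$, then $(c_*,\bt')$, and then $(d_l,\bt')$. These three changes affect each label, independently, with probability at most $1/J+o(1)+1/(2J)$. So with probability tending to one, at most $2N/J$ labels are changed in all. Consequently, with probability tending to one,
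\[
\log T_{S,l}\ge3bn/4-5N(\log J)/J-o_p(n)\ge bn/2 .
\]
As $l$ is fixed, $P(T_S\ge N)\to1$. Together with Steps 1 and 2, this proves \eqref{eq:dom}.\hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

Choose $q\in(0,1)$ and constants with $r\Psi_M(q)<\varrho_1<\varrho_2<\varrho_3<\Psi_{M_0}(q)$. Let $p=p_1+p_2$, where $p_1=\lceil e^{\varrho_2n}\rceil$ and $p_2$ is chosen below. Let $\Theta_n$ consist of the vectors $(\sqrt q\,\bm u_j,\sqrt{1-q}\,\bm w)$, where $\bm u_j$ is a coordinate vector of $\R^{p_1}$ and $\bm w$ is a unit vector of $\R^{p_2}$.

For either model, let $L_j$ be the likelihood ratio of the pairs $(Z_{ij},Y_i)$ under such an alternative, relative to the corresponding null. It does not depend on $\bm w$. Under that alternative, $\log L_j$ is a sum of independent, identically distributed terms with finite mean $\Psi(q)$.

Under $M_0$, reject when $\max_j\log L_j\ge\varrho_3n$. The level is at most $p_1e^{-\varrho_3n}\to0$. The power tends to one uniformly by the law of large numbers. So $\Theta_n$ is detectable under $M_0$.

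Under $M$, draw $j$ and $\bm w$ uniformly. Let $\mathbf Z$ be the $N\times p_2$ matrix of the last $p_2$ covariates. Given $\mathbf Z$, the vector $\mathbf Z\bm w$ has the law of $(\mathbf Z\mathbf Z^\top/p_2)^{1/2}\sqrt{p_2}\,(w_1,\ldots,w_N)^\top$. For fixed $N$ and $p_2\to\infty$, Scheff\'e's lemma shows that its expected total variation distance from $N(\bm0,\bm I_N)$ tends to zero. So for $p_2$ large enough, the mixture is within $1/n$ in total variation of the law with likelihood ratio $\bar L=p_1^{-1}\sum_jL_j$.

Under the null and given the responses, the $L_j$ are independent and identically distributed with mean one. Truncating them at $e^{\varrho_1n}$ gives
\[
\E_{M,0}|\bar L-1|\le2\,\E_{M,0}\big[L_11\{L_1>e^{\varrho_1n}\}\big]+(e^{\varrho_1n}/p_1)^{1/2}.
\]
The first term tends to zero by the law of large numbers, because $r\Psi_M(q)<\varrho_1$. The second tends to zero because $\varrho_1<\varrho_2$. The average power of any level-$\alpha$ test is therefore at most $\alpha+o(1)$.\hfill$\Box$

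\subsection{Proof of Theorem \ref{th3}}

Let $\mathcal M$ be the class of models that satisfy (C2) and under which $\Theta_n$ is detectable. We may assume that it is nonempty. For $M\in\mathcal M$, the function $\log\{\Psi_M(q)/q\}$ extends continuously to $[0,1]$. Since $C[0,1]$ is separable, there are $M_1,M_2,\ldots\in\mathcal M$ such that $\sup_j\cE(M,M_j)\ge1$ for every $M\in\mathcal M$.

For $j,k\ge1$, apply Theorem~\ref{th1} to tests that detect $\Theta_n$ under $M_j$. Use $r=1+\delta$, level $\alpha2^{-j-k}$, and $\delta/(2k)$ in place of $\delta$. Call the resulting test $\phi_n^{jk}$, and set it to zero for the finitely many $n$ at which the detecting test exceeds that level. The test $\sup_{j,k}\phi_n^{jk}$ has level $\alpha$.

For $M\in\mathcal M$, choose $j$ with $r\,\cE(M,M_j)>1+\delta/2$. Then the minimum power on $\Theta_n$ has lower limit at least $1-\delta/(2k)$ for every $k$, so it tends to one.\hfill$\Box$

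\subsection{Proof of Corollary \ref{cor}}

The inequality of Stam (1959) states that $1/I(U+V)\ge1/I(U)+1/I(V)$ for the Fisher informations of independent variables. So $u(t)=1/I_F(t)-t$ is nondecreasing. By the Cram\'er--Rao inequality, $u(t)\le\sigma^2$. Hence $(\sigma^2+t)I_F(t)=(\sigma^2+t)/\{u(t)+t\}$ is nonincreasing and at least one.

For normal errors, $I_{F_0}(t)=1/(\sigma^2+t)$. So $\Psi_M(q)/\Psi_{M_0}(q)$ is the average of $(\sigma^2+t)I_F(t)$ over $[(1-q)\tau^2,\tau^2]$ with weight $1/(\sigma^2+t)$. It is nondecreasing in $q$, and its limits at $0$ and $1$ give the two formulas in (i). Equality in the Cram\'er--Rao inequality forces $g$, and hence $F$, to be normal.

For (ii), note that
\[
\gamma_a(M)^2/\lambda_{M_0}=(\sigma^2+\tau^2)\Big(\int a\varphi_g\Big)^2\Big/\|a\|_2^2 .
\]
This is the classical Pitman efficiency of the scores $a$ relative to least squares at the density $g$, whose variance is $\sigma^2+\tau^2$. It is at least $108/125=0.864$ for Wilcoxon scores (Hodges and Lehmann, 1956) and at least one for normal scores (Chernoff and Savage, 1958). In both cases $\gamma_a(M)>0$. Theorem~\ref{th1} and (i) complete the proof.\hfill$\Box$

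\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Arias-Castro, E., Cand\`es, E. J., and Plan, Y. (2011), ``Global testing under sparse alternatives: ANOVA, multiple comparisons and the higher criticism,'' \emph{Annals of Statistics}, 39, 2533--2556.

Barbier, J., Krzakala, F., Macris, N., Miolane, L., and Zdeborov\'a, L. (2019), ``Optimal errors and phase transitions in high-dimensional generalized linear models,'' \emph{Proceedings of the National Academy of Sciences}, 116, 5451--5460.

Birnbaum, A. (1955), ``Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests,'' \emph{Annals of Mathematical Statistics}, 26, 21--36.

Chernoff, H., and Savage, I. R. (1958), ``Asymptotic normality and efficiency of certain nonparametric test statistics,'' \emph{Annals of Mathematical Statistics}, 29, 972--994.

Csisz\'ar, I. (1975), ``$I$-divergence geometry of probability distributions and minimization problems,'' \emph{Annals of Probability}, 3, 146--158.

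Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024), ``Computational-statistical gaps in Gaussian single-index models,'' \emph{Conference on Learning Theory}.

Eldan, R. (2020), ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' \emph{Probability Theory and Related Fields}, 176, 737--755.

Feng, L., Jiang, T., Li, X., and Liu, B. (2024), ``Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests,'' \emph{Statistica Sinica}, 34.

Feng, L., Zou, C., Wang, Z., and Chen, B. (2013), ``Rank-based score tests for high-dimensional regression coefficients,'' \emph{Electronic Journal of Statistics}, 7, 2131--2149.

Franz, S., and Leone, M. (2003), ``Replica bounds for optimization problems and diluted spin systems,'' \emph{Journal of Statistical Physics}, 111, 535--564.

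Goeman, J. J., van de Geer, S. A., and van Houwelingen, H. C. (2006), ``Testing against a high dimensional alternative,'' \emph{Journal of the Royal Statistical Society B}, 68, 477--493.

Guo, D., Shamai, S., and Verd\'u, S. (2005), ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Transactions on Information Theory}, 51, 1261--1282.

Gupta, S., Lee, J. C. H., Price, E., and Valiant, P. (2022), ``Finite-sample maximum likelihood estimation of location,'' \emph{Advances in Neural Information Processing Systems}, 35.

H\'ajek, J. (1962), ``Asymptotically most powerful rank-order tests,'' \emph{Annals of Mathematical Statistics}, 33, 1124--1147.

H\'ajek, J. (1974), ``Asymptotic sufficiency of the vector of ranks in the Bahadur sense,'' \emph{Annals of Statistics}, 2, 75--83.

Hodges, J. L., and Lehmann, E. L. (1956), ``The efficiency of some nonparametric competitors of the $t$-test,'' \emph{Annals of Mathematical Statistics}, 27, 324--335.

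Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010), ``Detection boundary in sparse regression,'' \emph{Electronic Journal of Statistics}, 4, 1476--1526.

Kunisky, D. (2024), ``Low coordinate degree algorithms I: Universality of computational thresholds for hypothesis testing,'' arXiv:2403.07862.

Luneau, C., Barbier, J., and Macris, N. (2020), ``Information theoretic limits of learning a sparse rule,'' arXiv:2006.11313.

Reeves, G., and Pfister, H. D. (2019), ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Transactions on Information Theory}, 65, 2252--2283.

Reeves, G., Xu, J., and Zadik, I. (2019), ``The all-or-nothing phenomenon in sparse linear regression,'' arXiv:1903.05046.

Stam, A. J. (1959), ``Some inequalities satisfied by the quantities of information of Fisher and Shannon,'' \emph{Information and Control}, 2, 101--112.

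Talagrand, M. (2011), \emph{Mean Field Models for Spin Glasses, Volume II}, Springer.

Xu, K., and Zhou, Y. (2021), ``Maximum-type tests for high-dimensional regression coefficients using Wilcoxon scores,'' \emph{Journal of Statistical Planning and Inference}, 211, 221--240.

Zhao, P., and Yuan, L. (2026), ``Rank-based Maxsum test for high dimensional regression coefficient,'' arXiv:2603.14231.

Zhong, P.-S., and Chen, S. X. (2011), ``Tests for high-dimensional regression coefficients with factorial designs,'' \emph{Journal of the American Statistical Association}, 106, 260--274.

\endgroup
\end{document}
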